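# Consistent Reconstruction: Sharp Error Tails and Moments under Small-Ball Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the worst case error $W_N$ of consistent reconstruction in $\mathbb R^d$ from $N\ge d$ linear measurements with noise bounded by $\delta$. Let $k=N-d+1$. For arbitrary independent sampling vectors and an arbitrary norm, we prove that $\Pr[W_N\ge\lambda]\le (CNQ/k)^k$. Here $C$ is absolute, and $Q$ is the largest smoothed probability that one sampling vector falls in a centered slab of half-width $2\delta/\lambda$. For i.i.d. sampling vectors with small-ball exponent $s\in(0,1]$ and independent uniform noise, we obtain an explicit bound on $(\mathbb E W_N^p)^{1/p}$ whenever $p\ge1$ and $N>d-1+p/s$. For the Euclidean norm and this class of distributions, the threshold is exact and the bound is optimal up to a factor depending only on $s$. The factor is an absolute constant when $N\ge(d+p)/s$.

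**Keywords** Consistent reconstruction • Estimation with uniform noise • Small-ball probability • Lewis weights

## 1 Introduction

Consistent reconstruction recovers a signal from noisy linear measurements by enforcing a known bound on the noise. It is a standard decoder for quantized data; see [6, 10] for background.

Suppose that an unknown $x\in\mathbb R^d$ is observed through
$$q_n=\langle x,\varphi_n\rangle+\epsilon_n,\qquad 1\le n\le N,$$
where the sampling vectors $\varphi_n$ are random and known, and $|\epsilon_n|\le\delta$. A *consistent estimate* is any $\widetilde x$ with $|\langle\widetilde x,\varphi_n\rangle-q_n|\le\delta$ for all $n$. We ask how far such an estimate can be from $x$ when only the one-dimensional marginals of the sampling vectors are under control.

### 1.1 Worst case error

Fix a norm $\|\cdot\|$ on $\mathbb R^d$, with dual norm $\|\cdot\|_*$. The Euclidean norm is written $|\cdot|$. The errors $\widetilde x-x$ of consistent estimates form the set
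$$P_N=\bigcap_{n=1}^N E_n,\qquad E_n=\{u\in\mathbb R^d:|\langle u,\varphi_n\rangle-\epsilon_n|\le\delta\},$$
and the worst case error is $W_N=\sup\{\|u\|:u\in P_N\}$. Throughout, $N\ge d$ and
$$k=N-d+1.$$
The letters $c,C$ denote positive absolute constants, and $\|W_N\|_{L^p}=(\mathbb EW_N^p)^{1/p}$.

### 1.2 Background

Powell and Whitehouse [10] bounded $\mathbb EW_N^2$ for the Euclidean norm, uniform noise, and i.i.d. unit-norm sampling vectors satisfying
$$\Pr[|\langle u,\varphi\rangle|\le t]\le\alpha t^s\qquad(|u|=1,\ 0\le t\le1),\tag{1}$$
where $\alpha\ge1$ and $0<s\le1$. Lee, Powell and Whitehouse [6, Theorem 1] extended this to all $p\in\mathbb N$ with $N\ge(d+p)/s$. With $L=\alpha^{1/s}$, their bound on $\|W_N\|_{L^p}$ has the order
$$\delta\,2^{1/s}L\,\frac{p\,\big(d\ln(16\cdot2^{1/s}L)+p\big)}{N}+\delta\,\big(32\cdot2^{1/s}L\big)^{(p+d-1)/p}\,2^{-N/p}.\tag{2}$$
For fixed $p$ and $s$, the second term is exponentially large in $d$ at the lower end of the permitted range of $N$. Theorem 2 of [6] gives the rate $N^{-p}$ for certain random multiples of unit-norm vectors.

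More is known when $N$ is large compared with $d$. Yi and Neykov [14] proved high-probability error bounds for many designs, generally with logarithmic losses. The set $P_N$ is the polar of a random convex hull, and Hayakawa, Lyons and Oberhauser [5] proved inclusions for such hulls, without logarithmic loss, for arbitrary symmetric distributions and $N\ge Cd$. Campi and Garatti [1] found the exact violation probability of the solution of a nondegenerate random convex program. Passing from one direction to all directions by a net costs a factor $C^d$ in probability, and this is too much when $k\ll d$.

For $k\ll d$, the closest results we know concern the least singular value of the matrix with rows $\varphi_n$. Sharp estimates hold for i.i.d. subgaussian entries [11], for log-concave matrices with independent columns [4], and for square matrices whose independent rows have bounded, rapidly decaying three-dimensional marginal densities [13]. Mourtada [9] works under a condition like (1), but with $N$ at least a multiple of $d/s$. Under (1)-type assumptions without a norm constraint, singular values do not give the right order of $W_N$; see Remark 1.

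### 1.3 Overview and main results

This paper makes two main contributions.

1. **A tail bound for all independent sampling vectors.** Theorem 1 holds for every $N\ge d$, every norm and every noise bounded by $\delta$. It has no moment, symmetry or density assumption. For the Euclidean norm, uniform noise and $d\ge3$, it is sharp up to a factor $C^k$ for every rotation invariant distribution with no atom at the origin (Corollary 1).

2. **The optimal moment bound.** Suppose that the sampling vectors are i.i.d., that $\Pr[|\langle u,\varphi\rangle|\le t]\le(Lt)^s$ for $\|u\|=1$, and that the noise is uniform and independent of them. For real $p\ge1$ with $sk>p$, put
$$\Lambda=\min\Big\{1,\frac{d+p}{sN}\Big\}\Big(\frac Nk\Big)^{1/s}\Big(1-\frac p{sk}\Big)^{-1/p}.\tag{3}$$
Theorem 2 shows that $\|W_N\|_{L^p}\le C^{1/s}\delta L\Lambda$, and that $\|W_N\|_{L^p}\le C\delta L\Lambda$ on the range $N\ge(d+p)/s$ of [6]. For the Euclidean norm, one distribution in the class satisfies $\|W_N\|_{L^p}\ge c\delta L\Lambda$ and has infinite $p$th moment when $sk\le p$.

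For example, when $s=1$ and $N\ge d+p$, the bound (2) is replaced by $C\delta L(d+p)/(N-d+1)$. Optimality in Theorem 2 refers to the whole small-ball class, without a unit-norm constraint.

The range $sk\ge p+d/2$ of Theorem 2 needs only the formula of [1] and a net. The main work is Theorem 1, which covers the remaining range. We prove it in Section 2, and treat moments and lower bounds in Section 3.

## 2 Error tails for consistent reconstruction: arbitrary distributions

The proof of Theorem 1 uses a measure on $\mathbb R^d$ built from Cauchy densities. We show that a single long vector in $P_N$ forces this measure, suitably normalized, to give mass at least $c^k$ to long vectors. We then bound the expectation of that mass by independence.

### 2.1 Cauchy mixtures and Lewis weights

Let $f(x)=1/(\pi(1+x^2))$, and let $\gamma_\Sigma$ be the centered Gaussian density with covariance $\Sigma$. Let $S_1,\dots,S_N$ be independent copies of $g^{-2}$, where $g$ is standard normal, and set $D=\operatorname{diag}(S_1,\dots,S_N)$. We use the classical identities
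$$\mathbb E\gamma_D(z)=\prod_{n=1}^Nf(z_n),\qquad \mathbb Ee^{-w^2S_1/2}=e^{-w},\qquad \mathbb E\big[S_1e^{-w^2S_1/2}\big]=\frac{e^{-w}}w,\tag{4}$$
valid for $z\in\mathbb R^N$ and $w>0$. See [3] for other uses of Gaussian mixtures in convex geometry.

The following is the $\ell_1$ case of a theorem of Lewis [7].

**Lemma 1** *If nonzero vectors $b_i$, finitely many, span $\mathbb R^m$, then there is a positive definite matrix $M$ such that*
$$M=\sum_i\frac{b_ib_i^T}{w_i},\qquad w_i=(b_i^TM^{-1}b_i)^{1/2}.$$

For a matrix $B$, let $B_I$ be the submatrix of columns indexed by $I$. The next lemma places a Gaussian density below the density of a linear image of independent Cauchy variables. Reweighting by a determinant, as in its proof, is an idea from volume sampling [2].

**Lemma 2** *Let $B$ be an $m\times N$ matrix of rank $m$, and let $\rho(x)=\mathbb E\gamma_{BDB^T}(x)$. There is a positive definite matrix $M$ with the following properties.*

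(a) *$\rho(x)\ge(e/27)^{m/2}\gamma_M(x)$ for all $x\in\mathbb R^m$.*

(b) *$x^TM^{-1}x\le m$ for all $x\in B[-1,1]^N$.*

(c) *$\det(RMR^T)^{1/2}\le\sum_{|I|=j}|\det(RB)_I|$ for every $j\times m$ matrix $R$ of rank $j$.*

*Proof* Discard the zero columns of $B$ and apply Lemma 1 to the remaining columns $b_i$. Replacing $B$ by $M^{-1/2}B$, we may assume that $M=\mathrm{Id}$. Then
$$w_i=|b_i|,\qquad\sum_i b_ib_i^T/w_i=\mathrm{Id},\qquad\sum_iw_i=m,$$
where the last identity follows by taking traces.

For (a), put $\Sigma=\sum_iS_ib_ib_i^T$, so that $\operatorname{tr}\Sigma=\sum_iw_i^2S_i$. By (4), $d\mathbb P'=e^{m-\operatorname{tr}\Sigma/2}\,d\mathbb P$ is a probability measure under which the $S_i$ are independent with means $1/w_i$. The polynomial $\det(\Sigma+xx^T)$ is affine in each $S_i$. Hence
$$\mathbb E'\det(\Sigma+xx^T)=\det(\mathrm{Id}+xx^T)=1+|x|^2.$$
Taking $x=0$ shows that $d\mathbb P''=\det\Sigma\,d\mathbb P'$ is also a probability measure. Since $\det(\Sigma+xx^T)=(1+x^T\Sigma^{-1}x)\det\Sigma$, we obtain
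$$\mathbb E''[x^T\Sigma^{-1}x]=|x|^2.\tag{5}$$
In terms of this measure,
$$\rho(x)=(2\pi)^{-m/2}e^{-m}\,\mathbb E''\Big[e^{\operatorname{tr}\Sigma/2}(\det\Sigma)^{-3/2}e^{-x^T\Sigma^{-1}x/2}\Big].$$
Apply the inequality $e^{y/2}y^{-3/2}\ge(e/3)^{3/2}$ to each eigenvalue of $\Sigma$. Jensen's inequality and (5) then give (a).

For (b), let $x\in B[-1,1]^N$ and $|z|=1$. By Cauchy–Schwarz,
$$|\langle x,z\rangle|\le\sum_i|\langle b_i,z\rangle|\le\Big(\sum_iw_i\Big)^{1/2}\Big(\sum_i\frac{\langle b_i,z\rangle^2}{w_i}\Big)^{1/2}=\sqrt m.$$

For (c), multiplying $R$ on the left by an invertible matrix scales both sides equally, so assume that $RR^T=\mathrm{Id}$. Hadamard's inequality gives $|\det(RB)_I|\le\prod_{i\in I}w_i$. By Cauchy–Binet,
$$1=\sum_{|I|=j}\frac{(\det(RB)_I)^2}{\prod_{i\in I}w_i}\le\sum_{|I|=j}|\det(RB)_I|.\qquad\square$$

### 2.2 A deterministic inequality

Given $\varphi_1,\dots,\varphi_N\in\mathbb R^d$ and $J\subset\{1,\dots,N\}$ with $|J|=d-1$, define the cross product $c_J\in\mathbb R^d$ by
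$$\langle\theta,c_J\rangle=\det\big(\theta,(\varphi_j)_{j\in J}\big)\qquad(\theta\in\mathbb R^d).$$
Set
$$A=\sum_{|J|=d-1}\|c_J\|,\qquad d\mu(u)=\prod_{n=1}^Nf(\langle u,\varphi_n\rangle)\,du,\qquad \Omega_\theta=\{u:\|u\|\ge1,\ |\langle\theta,u\rangle|\le2\}.$$

**Lemma 3** *Suppose that the $\varphi_n$ span $\mathbb R^d$ and that some $u_0$ satisfies $\|u_0\|=1$ and $\max_n|\langle u_0,\varphi_n\rangle|\le1$. Then, whenever $\|\theta\|_*=1$,*
$$A\,\mu(\Omega_\theta)\ge\frac1{21\cdot27^k}.$$

*Proof* Choose $\theta_0$ with $\|\theta_0\|_*=1=\langle\theta_0,u_0\rangle$. Let $\nu\in\{1,2\}$ be the dimension of $\operatorname{span}\{\theta,\theta_0\}$, and let $\Pi$ be a $\nu\times d$ matrix whose rows form a basis of this span. Write $\theta=\Pi^Ta$ and $\theta_0=\Pi^Ta_0$, and put $m=\nu+k-1\le k+1$.

*Step 1. Reduction to dimension $m$.* Let $\Phi$ be the $N\times d$ matrix with rows $\varphi_n^T$. Append $k-1$ columns to obtain an invertible matrix, call its inverse $H$, and set $h=|\det H|$. Thus $H\Phi u=(u,0)\in\mathbb R^d\times\mathbb R^{k-1}$. By (4), the density of $\mu$ is
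$$\mathbb E\gamma_D(\Phi u)=h\,\mathbb E\gamma_{HDH^T}(u,0).$$
Let $B=\operatorname{diag}(\Pi,\mathrm{Id}_{k-1})H$, which has rank $m$, and take $\rho$ and $M$ from Lemma 2. For each fixed $D$, the image under $\Pi$ of the measure $\gamma_{HDH^T}(u,0)\,du$ has density $\gamma_{BDB^T}(x,0)$. By Tonelli's theorem, the image of $\mu$ under $\Pi$ has density $h\rho(x,0)$, $x\in\mathbb R^\nu$.

Let $M_{22}$ be the lower right block of $M$ of size $k-1$. Let $\Gamma$ be its Schur complement and $\Delta=(\det M_{22})^{1/2}$. When $k=1$, this means $\Gamma=M$ and $\Delta=1$. Lemma 2(a) gives
$$h\rho(x,0)\ge\frac h\Delta\Big(\frac e{27}\Big)^{m/2}(2\pi)^{-(k-1)/2}\,\gamma_\Gamma(x).\tag{6}$$

*Step 2. Bounds on the covariance.* Put
$$\ell=\Gamma^{1/2}a,\qquad\ell_0=\Gamma^{1/2}a_0,\qquad v=\Gamma^{-1/2}\Pi u_0,\qquad\tau=hA/\Delta.$$
We have $\langle\ell_0,v\rangle=1$ and $|\langle\ell,v\rangle|=|\langle\theta,u_0\rangle|\le1$. Since $(\Pi u_0,0)=B\Phi u_0\in B[-1,1]^N$, Lemma 2(b) gives $|v|\le\sqrt m$.

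Let $R=\operatorname{diag}(a^T,\mathrm{Id}_{k-1})$. Then $\det(RMR^T)=\Delta^2|\ell|^2$ and $RB=\operatorname{diag}(\theta^T,\mathrm{Id}_{k-1})H$. Fix $I$ with $|I|=k$, and let $J$ be its complement. Appending the coordinate rows $e_j^T$, $j\in J$, to $RB$ produces a square matrix with determinant $\pm\det(RB)_I$. After multiplication on the right by $H^{-1}$, its rows become
$$(\theta^T,0),\qquad(0,\mathrm{Id}_{k-1}),\qquad(\varphi_j^T,*)\quad(j\in J).$$
Therefore
$$|\det(RB)_I|=h|\langle\theta,c_J\rangle|\le h\|c_J\|.$$
Lemma 2(c) now yields $|\ell|\le\tau$. The same argument gives $|\ell_0|\le\tau$. In particular, $\tau\sqrt m\ge|\ell_0||v|\ge1$.

*Step 3. A Gaussian estimate.* Let $K$ be the ellipsoid obtained by contracting the unit ball of $\mathbb R^\nu$ by the factor $1/(\tau\sqrt m)$ in the direction of $\ell$. On $K$ we have $|y|\le1$ and $|\langle\ell,y\rangle|\le1$. Let $K_\pm=\{y\in K:\pm\langle\ell_0,y\rangle\ge0\}$.

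The sets $v+K_+$ and $-v+K_-$ are disjoint, lie in the ball of radius $\sqrt m+1$, and are contained in
$$F=\{z\in\mathbb R^\nu:|\langle\ell,z\rangle|\le2,\ |\langle\ell_0,z\rangle|\ge1\}.$$
For $\nu=1,2$, the unit ball has volume at least $\frac12(2\pi)^{\nu/2}$. So the standard Gaussian measure of $F$ is at least
$$\frac{e^{-(\sqrt m+1)^2/2}}{2\tau\sqrt m}.$$
If $\Gamma^{-1/2}\Pi u\in F$, then $|\langle\theta,u\rangle|\le2$ and $\|u\|\ge|\langle\theta_0,u\rangle|\ge1$, so $u\in\Omega_\theta$. With (6), this gives
$$A\,\mu(\Omega_\theta)\ge\Big(27^{m/2}(2\pi)^{(k-1)/2}\cdot2\sqrt{em}\,e^{\sqrt m}\Big)^{-1}.$$
Now $m\le k+1$, and $\sqrt{k+1}\,e^{\sqrt{k+1}}\le3\cdot2^k$ by induction on $k\ge1$. The expression in parentheses is therefore at most
$$6\,(27e/2\pi)^{1/2}(216\pi)^{k/2}\le21\cdot27^k.\qquad\square$$

### 2.3 Error tail bounds

For random vectors $\varphi_1,\dots,\varphi_N$ and $t>0$, define
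$$Q(t)=\max_{1\le n\le N}\ \sup_{\|u\|=1}\ \mathbb E\,\frac{t^2}{t^2+\langle u,\varphi_n\rangle^2}.$$
This is a smoothed slab probability. Indeed, let $\zeta$ be independent of the $\varphi_n$, with $\Pr[\zeta\ge z]=1/(1+z^2)$ for $z\ge0$. Then
$$Q(t)=\max_n\sup_{\|u\|=1}\Pr[|\langle u,\varphi_n\rangle|\le t\zeta],\qquad\mathbb E\zeta=\pi/2.\tag{7}$$

**Theorem 1** *Let $\varphi_1,\dots,\varphi_N$ be independent random vectors in $\mathbb R^d$, where $N\ge d$, and let $\|\cdot\|$ be any norm. For all $t>0$,*
$$\Pr\Big[\min_{\|u\|=1}\max_{n\le N}|\langle u,\varphi_n\rangle|\le t\Big]\le85\binom Nk\big(9Q(t)\big)^k.\tag{8}$$
*Consequently, for any noise with $|\epsilon_n|\le\delta$, which may depend on the sampling vectors, and for all $\lambda>0$,*
$$\Pr[W_N\ge\lambda]\le\Big(2100\,\frac Nk\,Q(2\delta/\lambda)\Big)^k.\tag{9}$$

*Proof* By scaling the $\varphi_n$, it suffices to prove (8) for $t=1$. Write $Q=Q(1)$, and note that there are $\binom Nk$ sets $J$ of size $d-1$.

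*Step 1. The vectors do not span.* In this case there is a $J$ with $|J|=d-1$ such that $\operatorname{span}\{\varphi_j:j\in J\}$ contains every $\varphi_n$. For fixed $J$, condition on $(\varphi_j)_{j\in J}$. Their span lies in a hyperplane through the origin, and each of the other $k$ vectors falls in that hyperplane with probability at most $Q$. This case thus has probability at most $\binom NkQ^k$.

*Step 2. The vectors span.* On this event put $\kappa=\inf_{\|\theta\|_*=1}\mu(\Omega_\theta)$, and put $\kappa=0$ otherwise. When the vectors span, $\mu$ is finite and absolutely continuous. So $\mu(\Omega_\theta)$ is continuous in $\theta$, and $\kappa$ is measurable.

Fix $J$ and condition on $(\varphi_j)_{j\in J}$, which determines $c_J$. If $c_J\ne0$, choose $\theta$ with $\|\theta\|_*=1$ and $\langle\theta,c_J\rangle=\|c_J\|$. For $\|u\|\ge1$ and $n\notin J$ we have $\mathbb Ef(\langle u,\varphi_n\rangle)\le Q/\pi$. By independence and Tonelli's theorem,
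$$\mathbb E\big[\|c_J\|\,\kappa\ \big|\ (\varphi_j)_{j\in J}\big]\le\Big(\frac Q\pi\Big)^k\|c_J\|\int_{|\langle\theta,u\rangle|\le2}\ \prod_{j\in J}f(\langle u,\varphi_j\rangle)\,du=4\Big(\frac Q\pi\Big)^k.$$
The equality holds because the map $u\mapsto(\langle\theta,u\rangle,(\langle u,\varphi_j\rangle)_{j\in J})$ has Jacobian $\|c_J\|$ and $f$ integrates to one. The bound is trivial if $c_J=0$. Summing over $J$ gives
$$\mathbb E[A\kappa]\le4\binom Nk(Q/\pi)^k.$$

If the vectors span and the event in (8) occurs, Lemma 3 gives $A\kappa\ge(21\cdot27^k)^{-1}$. By Markov's inequality, this has probability at most $84\binom Nk(27Q/\pi)^k$. Adding the bound from Step 1 proves (8).

*Step 3. The worst case error.* If $W_N\ge\lambda$, then $P_N$ contains a vector $u$ with $\|u\|\ge\lambda$, and $|\langle u,\varphi_n\rangle|\le2\delta$ for all $n$. Apply (8) with $t=2\delta/\lambda$, and use $\binom Nk\le(eN/k)^k$ and $85\cdot9e<2100$. $\square$

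**Remark 1** For the Euclidean norm, the usual estimate $W_N\le2\delta\sqrt N/s_{\min}(\Phi)$ cannot yield Theorem 1. Take $N=d\ge2$ and $\varphi=ag$, where $g$ is standard Gaussian and the independent factor $a$ equals $1/d$ with probability $1/d$, and equals $1$ otherwise. Then $\Pr[|\langle u,\varphi\rangle|\le t]\le2t$ for $|u|=1$, so (7) and (9) give $\Pr[W_N\ge\lambda]\le C\delta d/\lambda$.

However, with probability at least $1-1/e$ some row has $a=1/d$. Testing $\Phi$ on a unit normal to the other rows shows that $s_{\min}(\Phi)\le1/d$ with probability at least $c$. On that event the singular value estimate gives no better than $2\delta d^{3/2}$.

## 3 Error moments for consistent reconstruction: admissible distributions

In this section the $\varphi_n$ are i.i.d. copies of $\varphi$. The $\epsilon_n$ are i.i.d. uniform on $[-\delta,\delta]$ and independent of the $\varphi_n$.

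### 3.1 General admissibility condition

**Definition 1** Let $L>0$ and $0<s\le1$. The random vector $\varphi$ is *$(L,s)$-admissible* if
$$\Pr[|\langle u,\varphi\rangle|\le t]\le(Lt)^s\qquad\text{for all }\|u\|=1\text{ and }t>0.$$

The following two examples use the Euclidean norm.

**Example 1** Condition (1) gives admissibility with $L=\alpha^{1/s}$. If $\varphi$ has independent coordinates with densities bounded by $K$, then its one-dimensional marginals have densities bounded by $\sqrt2K$ [12]. So it is $(2\sqrt2K,1)$-admissible.

**Example 2** Theorem 2 of [6] concerns $\varphi=a\psi$, where $\psi$ is unit-norm and satisfies (1), and $a\ge0$ is independent of $\psi$ with $\Pr[a\le y]\le C_ay$. In this case
$$\Pr[|\langle u,\varphi\rangle|\le t]\le(\alpha^{1/s}t)^{s/2}\,\mathbb Ea^{-s/2}\le\frac{(C_a\alpha^{1/s}t)^{s/2}}{1-s/2}.$$
Hence $\varphi$ is $(4C_a\alpha^{1/s},s/2)$-admissible.

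### 3.2 The error in one direction

The probability that a fixed $u$ is consistent with one measurement is
$$\sigma(u)=\Pr[u\in E_1]=\mathbb E\Big(1-\frac{|\langle u,\varphi\rangle|}{2\delta}\Big)_+=\int_0^1\Pr[|\langle u,\varphi\rangle|\le2\delta y]\,dy.\tag{10}$$
Let $V$ have the $\mathrm{Beta}(k,d)$ distribution, that is, the law of the $k$th smallest of $N$ independent uniform variables on $[0,1]$.

The next lemma is the formula of Campi and Garatti [1] in our setting. We include a proof, which also verifies the required nondegeneracy.

**Lemma 4** *Suppose that $\varphi$ gives no mass to any hyperplane through the origin, and fix $\theta\ne0$. Almost surely $\langle\theta,\cdot\rangle$ has a unique maximizer $u_\theta$ on $P_N$, and $\sigma(u_\theta)$ has the law of $V$.*

*Proof* Almost surely, any $d$ of the vectors $\theta,\varphi_1,\dots,\varphi_N$ are linearly independent. Since the noise has a density, almost surely no point lies on the boundaries of $d+1$ of the slabs $E_n$.

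For $|I|=d$, every coefficient of $\theta$ in the basis $(\varphi_i)_{i\in I}$ is nonzero. So $\langle\theta,\cdot\rangle$ has a unique maximizer $u_I$ on $\bigcap_{i\in I}E_i$, and $u_I$ lies on the boundary of each of these slabs.

At any maximizer $u$ on $P_N$, the vector $\theta$ is a nonnegative combination of the outer normals of the active constraints. Exactly $d$ constraints must therefore be active. If they are indexed by $I$, then $u=u_I$, which proves uniqueness. It also follows that exactly one $I$ satisfies $u_I\in P_N$.

Put $V_0=\sigma(u_{\{1,\dots,d\}})$. For bounded measurable $b$, independence and symmetry give
$$\mathbb E\,b(\sigma(u_\theta))=\binom Nd\,\mathbb E\big[b(V_0)V_0^{N-d}\big].\tag{11}$$
Taking $b=1$ for every $N\ge d$ gives $\mathbb EV_0^j=\binom{d+j}d^{-1}$ for all integers $j\ge0$. These moments identify the density of $V_0$ as $d(1-v)^{d-1}$ on $[0,1]$. Substitution in (11) completes the proof. $\square$

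To pass from $\sigma(u)$ to $\|u\|$, let $Y$ satisfy $\Pr[Y\le t]=t^s$ on $[0,1]$, and set
$$\sigma_0(x)=\mathbb E(1-xY)_+=\begin{cases}1-\dfrac{sx}{1+s},&0\le x\le1,\\[2mm]\dfrac{x^{-s}}{1+s},&x\ge1.\end{cases}$$
Then
$$1+x/2\le\sigma_0(x)^{-1/s}\le1+ex.\tag{12}$$
For $x\ge1$ this follows from $2\le(1+s)^{1/s}\le e$. On $[0,1]$, the function $\sigma_0^{-1/s}$ is convex, has value $1$ and slope at least $1/2$ at zero, and is at most $e$ at one.

If $\varphi$ is $(L,s)$-admissible, (10) gives $\sigma(u)\le\sigma_0(\|u\|/(2\delta L))$. Hence, with $V=\sigma(u_\theta)$,
$$\|u_\theta\|\le4\delta LX,\qquad\text{where }X=V^{-1/s}-1.\tag{13}$$

**Lemma 5** *Let $p\ge1$, and let $\Lambda$ be given by (3).*

(a) *If $sk\le p$, then $\mathbb EX^p=\infty$. If $sk>p$, then $\|X\|_{L^p}\ge c\Lambda$.*

(b) *If $sk\ge p+d/2$ and $p'=p+d/4$, then $\|X\|_{L^{p'}}\le C\Lambda$ and $\Lambda\le e^4(d+p)/(sN)$.*

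*Proof* By Rényi's representation of order statistics, we may write
$$X=e^T-1,\qquad T=\sum_{j=k}^N\frac{\eta_j}{sj},$$
with independent standard exponential variables $\eta_j$. Their sum $G$ has the Gamma distribution with shape $d$, and
$$\frac G{sN}\le T\le\frac G{sk},\qquad\mathbb Ee^{zT}=\prod_{j=k}^N\Big(1-\frac z{sj}\Big)^{-1}\quad(0\le z<sk).\tag{14}$$
The last expectation is infinite for $z\ge sk$, which proves the first claim.

Now suppose that $sk>p$. Write $\Lambda=\min\{1,\omega\}\Lambda_0$, where
$$\omega=\frac{d+p}{sN},\qquad\Lambda_0=\Big(\frac Nk\Big)^{1/s}\Big(1-\frac p{sk}\Big)^{-1/p}.$$
Since $X\ge T$ and $\|G\|_{L^p}\ge\max\{d,p/e\}$, we have $\|X\|_{L^p}\ge\omega/4$.

If $sk\ge p+d/2$, then
$$\Lambda_0\le e^{d/(sk)}e^{1/(sk-p)}\le e^4.$$
This proves (a) in that range, and also the second assertion of (b).

If $sk<p+d/2$, then $sN<p+3d/2$, so $\omega\ge2/3$ and $\|X\|_{L^p}\ge1/6$. By (14),
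$$7\|X\|_{L^p}\ge\|e^T\|_{L^p}\ge\Big(1-\frac p{sk}\Big)^{-1/p}\exp\Big(\frac1s\sum_{j=k+1}^N\frac1j\Big)\ge\frac{\Lambda_0}e.\tag{15}$$
The last step uses $\sum_{j=k+1}^N1/j\ge\ln(N/k)-1/k$ and $sk>1$. This completes (a).

For the first assertion of (b), note that $p'\ge d/4$ and $sk-p'\ge d/4$. If $sk\ge2p'$, use $X\le Te^T$ and the Gamma integral to obtain
$$\|X\|_{L^{p'}}\le\frac{d+p'}{sk}\Big(1-\frac{p'}{sk}\Big)^{-(d+p')/p'}\le32\,\frac{d+p'}{sk}.$$
If $sk<2p'$, then (14) gives
$$\|X\|_{L^{p'}}\le\Big(1+\frac{p'}{sk-p'}\Big)^{d/p'}\le e^4\le\frac{2e^4p'}{sk}.$$
In both cases $\|X\|_{L^{p'}}\le C\omega N/k$. Since $\omega\le2$ and $N/k\le\Lambda_0$, this is at most $2C\Lambda$. $\square$

### 3.3 Moment bounds for admissible distributions

**Theorem 2** *Let the sampling vectors be i.i.d., and let the noise be i.i.d. uniform on $[-\delta,\delta]$ and independent of them. Let $p\ge1$ and $N\ge d$, and let $\Lambda$ be given by (3).*

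(a) *For any norm, if $\varphi$ is $(L,s)$-admissible and $N>d-1+p/s$, then*
$$\|W_N\|_{L^p}\le C^{1/s}\,\delta L\Lambda.$$
*If $N\ge(d+p)/s$, the factor $C^{1/s}$ can be replaced by an absolute constant.*

(b) *For the Euclidean norm and any $d,L,s$, there is a rotation invariant $(L,s)$-admissible distribution, not depending on $N$ or $p$, such that*
$$\|W_N\|_{L^p}\ge c\,\delta L\Lambda\quad\text{if }N>d-1+p/s,\qquad\mathbb EW_N^p=\infty\quad\text{otherwise}.$$

*Proof* The condition $N>d-1+p/s$ is the same as $sk>p$.

*Step 1. The upper bound for $sk\ge p+d/2$.* Choose a $1/2$-net $\mathcal N$ of the dual unit sphere with at most $5^d$ points. Then
$$W_N\le2\max_{\theta\in\mathcal N}\langle\theta,u_\theta\rangle\le2\max_{\theta\in\mathcal N}\|u_\theta\|.\tag{16}$$
With $p'=p+d/4$, (13) and Lemma 5(b) give
$$\|W_N\|_{L^p}\le\|W_N\|_{L^{p'}}\le8\cdot5^{d/p'}\delta L\|X\|_{L^{p'}}\le C\delta L\Lambda.$$

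*Step 2. The upper bound for $p<sk<p+d/2$.* By (7) and Jensen's inequality, $Q(t)\le(\pi Lt/2)^s$. Theorem 1 gives
$$\Pr[W_N\ge\lambda]\le(\lambda_0/\lambda)^{sk},\qquad\lambda_0=\pi\delta L\,(2100N/k)^{1/s}.$$
Integrating $\min\{1,(\lambda_0/\lambda)^{sk}\}$ against $p\lambda^{p-1}\,d\lambda$ yields
$$\mathbb EW_N^p\le\lambda_0^p\Big(1-\frac p{sk}\Big)^{-1}.$$
In this range $(d+p)/(sN)\ge2/3$, so $\|W_N\|_{L^p}\le\frac{3\pi}2\,2100^{1/s}\,\delta L\Lambda$.

Suppose now that $N\ge(d+p)/s$. If $s\le1/2$, then $sk\ge d+p-s(d-1)\ge p+d/2$, and Step 1 applies. If $s>1/2$, then $2100^{1/s}\le2100^2$. This proves (a).

*Step 3. The lower bound.* Let $a$ equal $1$ with probability $s$, and let it be distributed as $Y$ with probability $1-s$. If $U$ is an independent uniform variable on $[0,1]$, then for $0<t<1$,
$$\Pr[aU\le t]=st+(1-s)\int_0^1\min\{1,(t/y)^s\}\,dy=t^s.$$
Thus $aU$ has the law of $Y$.

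Set $\varphi=ag/L$, with $g$ an independent standard Gaussian vector in $\mathbb R^d$. The absolute value of a standard normal variable has the law of $\chi U$, where $\chi$ is the length of an independent standard Gaussian vector in $\mathbb R^3$. So for $|u|=1$, the variable $|\langle u,\varphi\rangle|$ has the law of $\chi Y/L$. Since $\mathbb E\chi^{-1}=\sqrt{2/\pi}<1$,
$$\Pr[|\langle u,\varphi\rangle|\le t]\le(Lt)^s\,\mathbb E\chi^{-s}\le(Lt)^s.$$
Hence $\varphi$ is $(L,s)$-admissible.

Since $\mathbb E\chi<2$, Jensen's inequality in (10), followed by (12), gives for every $u\in\mathbb R^d$
$$\sigma(u)\ge\sigma_0\Big(\frac{|u|}{\delta L}\Big)\ge\Big(1+\frac{e|u|}{\delta L}\Big)^{-s}.$$
By Lemma 4, $W_N\ge|u_\theta|\ge\delta LX/e$. Lemma 5(a) now proves (b). $\square$

**Remark 2** Outside the range $N\ge(d+p)/s$, a factor exponential in $1/s$ is necessary in part (a). Take $d>k$ and $p=sk/2\ge1$. Using $-\ln(1-x)\ge x+x^2/2$ in (14), together with $\sum_{j=k}^Nj^{-2}\ge1/(2k)$, we obtain
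$$\|e^T\|_{L^p}\ge e^{1/(8s)}(N/k)^{1/s}\ge e^{1/(8s)}\Lambda/2.$$
By the first inequality in (15), the distribution in Step 3 satisfies $\|W_N\|_{L^p}\ge c\,e^{1/(8s)}\delta L\Lambda$.

**Remark 3** In Example 2, let $r=\Pr[a>1]>0$. Theorem 2 of [6] assumes $N\ge2(d+p)/(sr)$. Already for $N\ge2(d+p)/s$, Step 1 and Lemma 5(b), applied with exponent $s/2$, give
$$\|W_N\|_{L^p}\le C\delta\,C_a\alpha^{1/s}\,\frac{d+p}{sN}.$$

The leading term in [6] involves $1/r$ in place of $C_a$, and this form also improves. By (10),
$$1-\sigma(u)\ge\frac{rs}2\min\Big\{1,\frac{|u|}{2\delta\alpha^{1/s}}\Big\}.$$
So $|u_\theta|\le4\delta\alpha^{1/s}(1-V)/(rs)$ unless $1-V\ge rs/2$. The exceptional event has probability $o(1)$ as $N\to\infty$. By (13), Lemma 5(b) and Cauchy–Schwarz, its contribution to the $L^{p'}$ norm of $|u_\theta|$ is $o(1/N)$. Since $1-V\le G/k$, (16) gives
$$\limsup_{N\to\infty}N\|W_N\|_{L^p}\le C\delta\,\alpha^{1/s}\,\frac{d+p}{rs}.$$

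### 3.4 Consequences

We keep the standing assumptions of Section 3. The first corollary shows that Theorem 1 gives the correct tail for each rotation invariant distribution, whatever its radial law.

**Corollary 1** *Let the norm be Euclidean, let $N\ge d\ge3$, and let $\varphi$ be rotation invariant with $\Pr[\varphi=0]=0$. For $\lambda>0$, put $\beta=\min\{1,NQ(2\delta/\lambda)/k\}$. Then*
$$\Big(\frac\beta{4\pi}\Big)^k\le\Pr[W_N\ge\lambda]\le(2100\,\beta)^k.$$

*Proof* The upper bound follows from (9). For the lower bound, fix $|\theta|=1$ and put $F(t)=\Pr[|\langle\theta,\varphi\rangle|\le t]$. For $d\ge3$, the absolute value of a coordinate of a uniform point on the sphere has a nonincreasing density. So $F$ is concave, with $F(0)=0$.

Let $t=2\delta/\lambda$ and $\sigma=\sigma(\lambda\theta)$. By (7), (10) and concavity,
$$Q(t)\le F(\pi t/2)\le\frac\pi2F(t)\le\pi\sigma.$$
Since $\sigma(u)$ is a nonincreasing function of $|u|$, Lemma 4 gives $\Pr[W_N\ge\lambda]\ge\Pr[V<\sigma]$.

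Split the $N$ uniform variables defining $V$ into $k$ groups, each of size at least $N/(2k)$. If every group contains a value below $\sigma$, then $V<\sigma$. Thus
$$\Pr[V<\sigma]\ge\big(1-e^{-N\sigma/(2k)}\big)^k\ge\big(\min\{1,N\sigma/k\}/4\big)^k.\qquad\square$$

The order in Theorem 2 is also attained by every isotropic log-concave distribution.

**Corollary 2** *Let the norm be Euclidean. Suppose that $\langle\theta,\varphi\rangle$ has a log-concave density with mean zero and variance one for every $|\theta|=1$. If $p\ge1$ and $N\ge d+p$, then*
$$c\,\delta\,\frac{d+p}{N-d+1}\le\|W_N\|_{L^p}\le C\,\delta\,\frac{d+p}{N-d+1}.$$

*Proof* Such a density is at most $1$ everywhere and at least $1/8$ at zero [8, Lemma 5.5]. In particular, $\varphi$ is $(2,1)$-admissible. For $s=1$ and $N\ge d+p$ we have $(d+p)/k\le\Lambda\le e(d+p)/k$, so Theorem 2(a) gives the upper bound.

By Chebyshev's inequality and the density bound, the set $\{1/4\le|y|\le2\}$ has mass at least $1/4$. So the density is at least $1/14$ at one of its points, and by log-concavity also between that point and zero. Therefore
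$$\Pr[|\langle\theta,\varphi\rangle|\le t]\ge\min\{t,1/4\}/14.$$
Put $x=|u|/(2\delta)$. By (10), $\sigma(u)\ge1/(224x)$ for $x\ge1/2$, and $\sigma(u)\ge1-x$ for $x\le1/2$. In both cases $\sigma(u)\ge(1+224x)^{-1}$. Lemma 4 gives $W_N\ge\delta X/112$ with $s=1$, and Lemma 5(a) applies. $\square$

Finally, Definition 1 is the most general admissibility condition possible. A similar necessity statement for sample covariance matrices appears in [9].

**Corollary 3** *For any norm, the following are equivalent:*

(i) *$\varphi$ is $(L,s)$-admissible for some $L$ and $s$;*

(ii) *$\mathbb EW_N^p=O(N^{-p})$ as $N\to\infty$, for every $p\ge1$;*

(iii) *$\mathbb EW_N^p<\infty$ for some $N$ and some $p>0$.*

*Proof* Theorem 2(a) shows that (i) implies (ii), and (ii) clearly implies (iii). Assume (iii). For $\|u\|=1$ and $t>0$, (10) and Markov's inequality give
$$\Big(\tfrac12\Pr[|\langle u,\varphi\rangle|\le t]\Big)^N\le\sigma(\delta u/t)^N\le\Pr[W_N\ge\delta/t]\le(t/\delta)^p\,\mathbb EW_N^p.$$
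This is (i) with $s=\min\{1,p/N\}$. $\square$
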